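# Every symmetric matrix has a block LDLᵀ factorization with cond(L) ≤ n^{O(log\* n)}

Claude

*Autonomous unpublished manuscript*

**Abstract:** Curvilinear path trust region methods that scale the variables by the factor $L$ of $PBP^T=LDL^T$ need bounds on $\|L\|$ and $\|L^{-1}\|$. Under the Bunch–Parlett pivot rule the second norm can be exponential in the order $n$. We prove that every real symmetric matrix has a factorization of the same form, with $1\times1$ and $2\times2$ blocks, in which both norms are at most $n^{O(\log^* n)}$. Here $\log^*$ is the iterated logarithm. The proof has two parts. We construct a symmetric elimination order with growth $n^{O(\log^* n)}$, and we show that the best worst-case conditioning and the best worst-case growth are polynomially equivalent. Consequently one factorization approximates every eigenvalue, and the optimal trust region reduction for every gradient and radius, within a factor $n^{O(\log^* n)}$. These are existence results in exact arithmetic: our construction is not a polynomial-time pivot rule.

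**Key words:** symmetric indefinite factorization; growth factor; rank-revealing factorization; trust region; curvilinear path.

## 1. Introduction

We consider the trust region subproblem
$$\min\ g^T\delta+\tfrac12\delta^TB\delta,\qquad \|\delta\|\le\Delta, \tag{1.1}$$
where $B$ is real symmetric of order $n$ and $\|\cdot\|$ is the 2-norm. As $\Delta$ varies, the solutions trace the optimal path of Bulteau and Vial [1], which is described by the eigensystem of $B$. The source paper [15], following Zhang and Xu, replaces that eigensystem by a factorization
$$PBP^T=LDL^T. \tag{1.2}$$
Here $P$ is a permutation matrix, $D$ is block diagonal with blocks of order 1 or 2, and $L$ is block lower triangular with identity diagonal blocks. The path is then formed from $D$ in the variables $L^TP\delta$. The analysis in [15] rests on bounds for $L$ and $L^{-1}$ that do not depend on $B$. How they depend on $n$ determines how well this path represents (1.1).

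The Bunch–Parlett rule [3] keeps the entries of $L$ below 3 in modulus. Bunch [2] bounded its growth factor by $n^{O(\log n)}$, but examples of Kahan's type [7] make $\|L^{-1}\|$ exponential. Strong rank-revealing factorizations [6] and permuted graph bases [9] give polynomial bounds at a single splitting of the index set. In (1.2) a whole nested family of splittings must be controlled.

For unsymmetric elimination, Shah and Urschel [12] recently used nested volume sampling to obtain a row order with polynomial growth. There the columns are ordered in advance. In (1.2) each choice of a row is also a choice of a column, and the principal minors have both signs, so that argument does not apply directly.

The purpose of this paper is to prove the following theorem. Logarithms have base 2, and $\log^*n$ is the number of times the logarithm must be applied to $n$ to reach a number at most 1.

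**Theorem 1.1** *There is an absolute constant $C$ such that every real symmetric matrix of order $n\ge2$ has a factorization (1.2) with*
$$\max\{\|L\|,\|L^{-1}\|\}\le n^{C\log^*n}.$$

No assumption is made on the rank, inertia or condition number of $B$. A power of $n$ is unavoidable (Section 6). We do not know whether $\log^*n$ can be replaced by a constant. Theorem 5.3 shows that this question is equivalent to the same question for the growth factor.

Section 2 proves a sensitivity inequality for maximal principal minors. Section 3 describes the elimination algorithms, and Section 4 bounds their growth. Section 5 passes from growth to conditioning and completes the proof of Theorem 1.1. Section 6 returns to the curvilinear path.

## 2. Priced volumes

Let $G$ be real symmetric. We write $G_X$ for its principal submatrix on $X$, with $\det G_\emptyset=1$, and $G/X$ for the Schur complement of a nonsingular $G_X$.

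A *price* is a real vector $p$ on the index set, and $p(X)=\sum_{i\in X}p_i$. A number stands for a constant vector, and inequalities between prices are componentwise. Put
$$v_p(X)=\log|\det G_X|-p(X),\qquad \gamma(p)=\max_Xv_p(X),\qquad \gamma_R(p)=\max_{X\subseteq R}v_p(X).$$
Both maxima are nonnegative, and both satisfy
$$\gamma(p)\le\gamma(q)+\sum_i(q_i-p_i)_+ , \tag{2.1}$$
where for $\gamma_R$ the sum runs over $R$. Since $\det G_{X\cup Y}=\det G_X\det(G/X)_Y$, the values $v_p$ add up under successive eliminations.

**Lemma 2.1** *Let $A,F$ be disjoint. Let $U$ be diagonal, with entries $u_j>0$ on $F$ and $0$ on $A$. Then $|\det(G_{A\cup F}+iU)|$ lies between the maximum and the sum of the numbers*
$$|\det G_{A\cup Y}|\prod_{j\in F\setminus Y}u_j,\qquad Y\subseteq F.$$

**Proof** The upper bound follows by expanding the determinant.

For the lower bound, let $N$ be complex symmetric with $\operatorname{Im}N\succeq0$, and let $N'$ be $N$ with index $j$ deleted. Then $\det(N+iue_je_j^T)=\det N+iu\det N'$. If $\det N'\neq0$, then $\det N/\det N'=x^*Nx$, where $x_j=1$ and $Nx$ vanishes off $j$. This ratio therefore has nonnegative imaginary part. In every case, for $u>0$,
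$$|\det(N+iue_je_j^T)|\ge\max\{|\det N|,\ u|\det N'|\}.$$
Apply this successively to the indices of $F$, taking the first alternative for $j\in Y$ and the second otherwise. □

The next lemma is the only property of symmetric matrices that the algorithms use. It is an approximate analogue of the exchange property of valuated delta-matroids [5]. The derivative estimate in its proof is a matrix form of the Schwarz–Pick lemma.

**Lemma 2.2** *Let $A,J,F$ be disjoint. For prices $q$ on $F$ put*
$$m_0(q)=\max_{Y\subseteq F}\{\log|\det G_{A\cup Y}|-q(Y)\},\qquad m_1(q)=\max_{Y\subseteq F}\{\log|\det G_{A\cup J\cup Y}|-q(Y)\},$$
*and assume both are finite. Then for all $q,q'$ and all $w\ge0$,*
$$m_1(q)-m_0(q)\ge m_1(q')-m_0(q')-|J|\,(\|q-q'\|_\infty+2w)-3\cdot2^{-w}|F|. \tag{2.2}$$

**Proof** Put $C=A\cup F$. By Lemma 2.1, the determinants $Z_0=\det(G_C+iU)$ and $Z_1=\det(G_{C\cup J}+iU)$ are nonzero for all positive $u$. Let $\psi(u)=\log|Z_1/Z_0|$. We first show
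$$|\psi(u)-\psi(u')|\le|J|\,\|\log u-\log u'\|_\infty. \tag{2.3}$$

Put $W=(G_C+iU)^{-1}G_{C,J}$ and $\Phi=G_J-G_{J,C}W$. Then $\Phi$ is complex symmetric, $\det\Phi=Z_1/Z_0$, and $\operatorname{Im}\Phi=W^*UW$. Let $\Omega$ be the real positive semidefinite square root of $\operatorname{Im}\Phi$, so that $U^{1/2}W=V\Omega$ with $\|V\|\le1$. If $\Phi x=\Omega z$, then
$$\|\Omega x\|^2=\operatorname{Im}x^*\Phi x\le\|\Omega x\|\,\|z\|.$$
Hence $\|\Omega\Phi^{-1}\Omega\|\le1$. Along a curve with $\dot U=\Theta U$, $\Theta$ diagonal, we have $\dot\Phi=iW^T\dot UW$. Therefore
$$|\operatorname{tr}(\Phi^{-1}\dot\Phi)|=|\operatorname{tr}(\Theta V\Omega\Phi^{-1}\Omega V^T)|\le|J|\,\|\Theta\|.$$
Integrating along the segment from $\log u$ to $\log u'$ gives (2.3).

Now let $Y_0$ attain $m_0(q)$. Take $\log u_j=q_j-w$ on $Y_0$ and $\log u_j=q_j+w$ on $F\setminus Y_0$. For a constant $c>0$ independent of $Y$,
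$$\prod_{j\in F\setminus Y}u_j=c\,2^{-q(Y)-w|Y\triangle Y_0|}.$$
Lemma 2.1 gives $|Z_0|\ge c\,2^{m_0(q)}$ and $|Z_1|\le c\,2^{m_1(q)}(1+2^{-w})^{|F|}$. Thus
$$\psi(u)\le m_1(q)-m_0(q)+\tfrac32\,2^{-w}|F|.$$
Choosing $u'$ in the same way from a maximizer of $m_1(q')$ gives
$$\psi(u')\ge m_1(q')-m_0(q')-\tfrac32\,2^{-w}|F|.$$
These two inequalities and (2.3) imply (2.2). □

## 3. Algorithms

From now on $v$ and $\gamma$ refer to the current Schur complement, and prices are restricted to the indices that remain.

A *call* is a price $q$. An *answer* is a possibly empty set $X$ with nonsingular principal submatrix, which is then eliminated. The *error* of the answer is
$$e=\gamma(q+1)-v_{q+1}(X)\ge0.$$
Since $|X|=v_q(X)-v_{q+1}(X)$, and since volumes add up, we have
$$|X|\le\gamma(q)+e\ \text{ before the elimination},\qquad \gamma(q+1)\le e\ \text{ after it}. \tag{3.1}$$
A scheme answers one large call by means of many small ones.

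**Definition 3.1** Let $a\ge3$ be an integer, and let $2^a\le M$ and $H\le M$. An *$(a,M,H)$-scheme* is a rule that makes calls adaptively. Its input is a matrix, a price $p$ and a *scale* $k\ge2^{a+3}$ with
$$\gamma(p)\le k,\qquad \gamma(p+3)\le kM^{-4}. \tag{3.2}$$
As long as the sum $E$ of the errors of the answers received is at most $kM^{-4}$, the following must hold.

- **(S1)** There are at most $M$ calls $q_1,q_2,\dots$. They satisfy $|q_t-p|\le H$, $q_1\ge p+1$ and $q_{t+1}\ge q_t-2$. The last call is $p+1$.
- **(S2)** $\gamma(q_t)\le(1-1/M)\,2^{-a}k$ at the time when $q_t$ is called.
- **(S3)** The union $S$ of all answers, regarded as an answer to the call $p$, has error at most $E+M^{-6}|S|$.

Our schemes consist of an initialization step, one of two main steps, and a closing step. Each has a parameter $h\ge2$, and
$$w=7\log M+2,\qquad H=h+2w+4.$$

**Initialization step** Multiply row and column $i$ by $2^{-(p_i+1)/2}$. This subtracts $p+1$ from all prices, so we may assume $p=-1$. Choose $T$ maximizing $v_0$. Let $\pi=-1$ on $T$ and $\pi=1$ elsewhere. In the initial matrix define the *defect*
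$$d(Y)=v_\pi(T)-v_\pi(Y)=v_0(T)-v_0(Y)+|Y\triangle T|\ \ge\ |Y\triangle T|. \tag{3.3}$$
Then $|T|\le d(\emptyset)=v_{-1}(T)\le k$.

Set $S=\emptyset$ and $R=T$. After each answer $X$, add $X$ to $S$, and replace $R$ by a subset of $R\setminus X$ that minimizes $d(S\cup R)$. Write $d_R=d(S\cup R)$. In the current matrix,
$$v_\pi(Y)=d(S)-d(S\cup Y),\qquad \gamma_R(\pi)=v_\pi(R). \tag{3.4}$$

A call is *guarded* if $|q|\le h$ on $R$ and $q=H-1$ off $R$. To specify a guarded call it suffices to give its values on $R$.

**Main step I** (the basic scheme, $a=3$). All calls in this step are guarded.

1. Call the price $2$, and set $\tau=2$.
2. Repeat the following round 128 times. Choose $U\subseteq R$ with $|U|=\min\{|R|,\lfloor k/32\rfloor\}$, and put $l=2\tau+516$. For $j=1,\dots,l$, call the price $\tau-2j$ on $R\cap U$ and $\tau+j$ on $R\setminus U$. Then replace $\tau$ by $\tau+l$.
3. Put $U=R$. Call the prices $\max\{\tau-2j,-2\}$, $j=1,2,\dots$, until $-2$ has been called.

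Here $h$ is the largest modulus of these prices. Both $h$ and the number of calls are absolute constants.

**Main step II** (the lifted scheme). We are given an $(a_1,M_1,H_1)$-scheme $\mathcal S$ and an integer $2\le m\le\sqrt{M_1}$. Put
$$a=ma_1-2,\qquad M=M_1^{m+1},\qquad h=mH_1+2,\qquad k_j=4k\,2^{-ja_1}.$$
Thus $k_m=2^{-a}k$. Let $p^*=-2$ on $T$ and $p^*=H+mH_1$ elsewhere. We generate *internal* calls on levels $0,\dots,m$.

1. On level 0, call $p^*+1$ once and then call $p^*$ exactly $a+4$ times.
2. Answer a call $q$ on a level $j<m$ by running $\mathcal S$ with price $q$ and scale $k_j$. The calls of this run are on level $j+1$.
3. Answer a call $q$ on level $m$ by making the guarded call $\hat q$ that agrees with $q$ on $R$.

Only the calls $\hat q$ are actual calls of the lifted scheme.

**Closing step** Make guarded calls that are constant on $R$, starting at $h$ and descending to $-2$. Then make calls that are constant on all indices, starting at $H-1$ and descending to $0$. In both sequences the steps have size 2, except that the last may be shorter. This takes at most $2H$ calls.

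**Remark 1** In (S3) the error $E$ has coefficient exactly 1. This allows about $\sqrt{M_1}$ copies of a scheme to be nested before their losses become too large. The guard in Main step II removes the accumulated loss, and it only adds $O(\log M)$ to the height $mH_1$. Each lifting makes $a$ exponentially larger and raises $H/a$ by about a constant. This is the origin of $\log^*n$.

## 4. Growth analysis

In Lemmas 4.1–4.4 we assume (3.2), and we assume that the errors of the actual answers received so far sum to $E\le kM^{-4}$. Put
$$\sigma=3\cdot2^{-w}|T|\le M^{-7}|T|,\qquad \varepsilon=2kM^{-4}.$$
All values of $M$ and $M_1$ exceed a sufficiently large absolute constant.

**Lemma 4.1** *Suppose that all calls so far, including the present call $q$, are guarded, and that there are at most $M$ of them. Then*
$$\gamma(q)\le\gamma_R(q)+\varepsilon,$$
*and both before and after the answer we have $d_R\le E+M^{-6}|T|\le\varepsilon$.*

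**Proof** Let $X$ be any set with nonsingular principal submatrix, and let $q'$ be $q$ or $q+1$. Apply Lemma 2.2 to the prices $\pi$ and $q'$, with
$$A=X\cap R,\qquad J=X\setminus R,\qquad F=R\setminus X.$$
The maxima are finite because the submatrices on $R$ and on $X$ are nonsingular. By their definitions and (3.4),
$$m_1(\pi)-m_0(\pi)\le d_R-\min_{Y\subseteq F}d(S\cup X\cup Y)+\pi(J),$$
$$m_1(q')-m_0(q')\ge v_{q'}(X)-\gamma_R(q')+q'(J).$$
On $F$ we have $|q'-\pi|\le h+2$. On $J$ we have $q'-\pi\ge h+2+2w$. Hence (2.2) gives
$$\min_{Y\subseteq F}d(S\cup X\cup Y)\le d_R+\gamma_R(q')-v_{q'}(X)+\sigma. \tag{4.1}$$

Take $q'=q+1$, and let $X$ be the answer, with error $e$. Then (4.1) shows that $d_R$ rises by at most $e+\sigma$. Since $d_R=0$ initially, the second assertion follows. It also follows that $d_R+\sigma\le\varepsilon$ at the time of each call.

Now take $q'=q$, and let $X$ maximize $v_q$. The left side of (4.1) is nonnegative, so $\gamma(q)\le\gamma_R(q)+d_R+\sigma$. □

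**Lemma 4.2** *Let $q\ge\pi-1$ be a call, actual or internal, answered with error $e$.*

*(i) We have $\gamma(q)\le2d(S)$, and the answer raises $d(S)$ by at most $e$.*

*(ii) If $q=-2$ on $R$, then the new value of $d(S)$ is at most $d_R+e$. Here $R$ and $d_R$ are taken at the time of the call.*

*Consequently, suppose that a main step makes at most $M-2H$ guarded calls, that these satisfy (S2) and the inequalities in (S1), and that it ends with $d(S)\le2^{-a-2}k$. Then the closing step completes an $(a,M,H)$-scheme.*

**Proof** For any set $Y$ of remaining indices, (3.3) and (3.4) give
$$v_q(Y)\le d(S)-d(S\cup Y)+|Y|\le d(S)+|Y\cap T|\le2d(S).$$
For the answer $X$,
$$d(S\cup X)\le d(S)-v_{q+1}(X)=d(S)-\gamma(q+1)+e.$$
This proves (i). In case (ii) we have $\gamma(q+1)\ge v_\pi(R)=d(S)-d_R$, which proves (ii).

Every call of the closing step is at least $\pi-1$. By (i) it has $\gamma(q)\le2(2^{-a-2}k+E)$, which gives (S2). Property (S1) holds by construction.

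Apply (ii) and Lemma 4.1 to the last guarded call, and (i) to the later calls. The final set satisfies $d(S)\le E+M^{-6}|T|$. By (3.3), its error as an answer to the call $-1$ is $d(S)-|S\triangle T|$. Since $|T|\le|S|+|S\triangle T|$, we obtain (S3). □

**Lemma 4.3** *For a sufficiently large absolute constant $M$, Main step I yields a $(3,M,H)$-scheme.*

**Proof** The inequalities in (S1) are immediate. For large $M$ we have $H\le M$, and there are at most $M-2H$ calls.

The first call has $\gamma(q_1)\le\gamma(2)\le kM^{-4}$. Each later call satisfies $q_{t+1}\ge q_t+1$ on $R\setminus U$ and $q_{t+1}\ge q_t-2$ on $R\cap U$. By (2.1), (3.1) and Lemma 4.1,
$$\gamma(q_{t+1})\le E+3|U|+\varepsilon.$$
So (S2) holds whenever $|U|\le k/32$.

Consider the state at the end of a round. Apply Lemma 2.2 with $A=\emptyset$, $J=R\cap U$, $F=R\setminus U$ and $w=0$. By (3.4), $m_1(-1)-m_0(-1)\ge-|J|$. Since $m_0\ge0$, we get
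$$m_1(\tau+l+1)\ge-(\tau+l+3)|J|-3k.$$
If $q$ was the last call of the round, then (3.1) gives
$$k\ge\gamma(q+1)\ge m_1(\tau+l+1)-(\tau-2l+1)|J|\ge512|J|-3k.$$
Thus $|J|\le k/128$.

Since $\lfloor k/32\rfloor\ge k/64$, each round that starts with $|R|>k/32$ reduces $|R|$ by at least $k/128$. Hence $|U|\le k/32$ in step 3 as well. After step 3, Lemma 4.2(ii) gives $d(S)\le2\varepsilon\le2^{-5}k$, and Lemma 4.2 applies. □

**Lemma 4.4** *Main step II yields an $(a,M,H)$-scheme with*
$$a=ma_1-2,\qquad M=M_1^{m+1},\qquad H=mH_1+14\log M+10. \tag{4.2}$$

**Proof** For large $M_1$ we have
$$H\le M_1^2\le M/4,\qquad a+5\le M_1/2,\qquad k_m\ge\max\{8,\ kM_1^{-m}\}.$$
In particular $k_j\ge2^{a_1+3}$ for $j<m$.

We show by induction on time that every run of $\mathcal S$ starts with an input satisfying (3.2) and receives answers within its tolerance. Assume that this has held so far. Then there are at most $(a+5)M_1^m\le M-2H$ actual calls.

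*Prices.* On each level, each call is at least the preceding call on that level minus 2. Within one run this is (S1). Between two consecutive runs it follows from the level above, because a run with price $p$ ends at $p+1$ and begins at or above $p+1$. The first call on level $j$ is at least $p^*+1+j$.

A call $q$ on level $m$ satisfies $|q|\le h$ on $T$, and $H\le q\le H+2mH_1+1$ off $T$. Since $R$ only shrinks, the actual calls are guarded and satisfy the inequalities in (S1).

*Errors on level $m$.* The difference $\hat q-q$ is positive only on $T\setminus(S\cup R)$ and negative only off $T$. Its modulus is at most $2H$. By (3.3) and Lemma 4.1, we have $|T\setminus(S\cup R)|\le\varepsilon$ at the time of the call, and $|X\setminus T|\le\varepsilon$ for the answer $X$.

By (2.1), the error of $X$ for $q$ therefore exceeds its error for $\hat q$ by at most $4H\varepsilon$. So the sum $E^*$ of all errors on level $m$ is at most $9HkM^{-3}$. Since $M\ge M_1^3$,
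$$E^*\le\tfrac14k_mM_1^{-4},\qquad \varepsilon\le\tfrac14k_mM_1^{-4}. \tag{4.3}$$

*Errors on the other levels.* Consider a completed call $q$ on level $j$, with answer $X$ and error $e$. Let $E'$ be the sum of the level $m$ errors incurred during it. Repeated use of (S3) gives $e\le E'+mM_1^{-6}|X|$. Together with (3.1), this gives
$$e\le2E'+2mM_1^{-6}\gamma(q). \tag{4.4}$$
Here $\gamma(q)\le k_j$. For $j\ge1$ this is (S2), and for $j=0$ it is shown below. Hence $e\le k_jM_1^{-4}$. The errors received by a run of scale $k_j$ sum to at most
$$2E^*+2mM_1^{-5}k_{j+1}\le k_jM_1^{-4},$$
which is its tolerance.

*Inputs.* Let $q'$ be the call that follows $q$ on level $j$. Then $q'+3\ge q+1$, so (3.1) gives $\gamma(q'+3)\le k_jM_1^{-4}$. For the first call $q'$ on a level, nothing has been eliminated yet, and
$$\gamma(q'+3)\le\gamma(2)\le kM^{-4}\le k_jM_1^{-4}.$$

*Level 0.* These calls are at least $\pi-1$, so $\gamma(q)\le2d(S)$ by Lemma 4.2(i). By (4.4), their errors are at most $2E^*+d(S)/2$. Initially $d(S)\le k$, and after the first call $d(S)\le2k$. By Lemma 4.2(ii), each later call replaces $d(S)$ by at most
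$$\varepsilon+2E^*+d(S)/2.$$
Thus $\gamma(q)\le4k=k_0$ throughout, and the induction is complete. After the last call on level 0,
$$d(S)\le2^{-a-3}k+2\varepsilon+4E^*\le2^{-a-2}k.$$

Finally, Lemma 4.1, (S2) for $\mathcal S$ and (4.3) give
$$\gamma(\hat q)\le\gamma_R(q)+\varepsilon\le(1-1/M_1)k_m+\varepsilon\le(1-1/M)\,2^{-a}k.$$
This is (S2), and Lemma 4.2 applies. □

Let $\Gamma(n)$ be the least number with the following property. Every nonsingular real symmetric $G$ of order at most $n$ has a chain $\emptyset=S_0\subset S_1\subset\dots\subset S_r$, ending with all indices, such that
$$|S_j\setminus S_{j-1}|\le8,\qquad \det G_{S_j}\ne0,\qquad \|G/S_j\|\le\Gamma(n)\|G\|.$$

**Theorem 4.5** *For $n\ge2$ we have $\Gamma(n)\le n^{O(\log^*n)}$.*

**Proof** For $n\le8$ one block suffices, so assume $n>8$. Start from the scheme of Lemma 4.3. Apply Lemma 4.4 repeatedly with $m_i=\lfloor\sqrt{M_i}\rfloor$, and call the resulting parameters $(a_i,M_i,H_i)$. By (4.2),
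$$\frac{\log M_{i+1}}{a_{i+1}}\le\frac{m_i+1}{m_i-1}\cdot\frac{\log M_i}{a_i},\qquad \frac{H_{i+1}}{a_{i+1}}\le\frac{m_i}{m_i-1}\cdot\frac{H_i}{a_i}+14\,\frac{\log M_{i+1}}{a_{i+1}}+4.$$
Since $\sum1/m_i<\infty$, we have $\log M_i=O(a_i)$ and $H_i=O((i+1)a_i)$. Also $a_{i+1}\ge\sqrt{M_i}\ge2^{a_i/2}$. So the last index $i$ with $a_i<\log n$ is $O(\log^*n)$.

Lift this scheme once more, with the least $m\ge2$ such that $ma_i-2\ge\log n$. Then $m\le m_i$, and we obtain a scheme with
$$\log n\le a\le2\log n,\qquad H=O(\log n\,\log^*n).$$

Normalize $\|G\|=1$, so that $\gamma(0)=0$. Take $k=2^{a+3}\ge8n$. Run the scheme successively with the constant prices $p=0,-1,-2,\dots$, and answer each of its calls with error zero. By (S3), each run has error at most $M^{-6}n$. By (3.1) and (2.1), the next price $p$ satisfies
$$\gamma(p+2)\le M^{-6}n,\qquad \gamma(p)\le M^{-6}n+2n.$$
So (3.2) always holds. All indices are eventually eliminated. Otherwise a fixed nonempty nonsingular Schur complement would remain, and $\gamma(p)$ would tend to infinity.

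At each call $q$, (S2) gives $\gamma(q)\le8$. By (3.1), each answer has at most 8 elements. Since $q\le H$, we also have $\gamma(H)\le8$ for every Schur complement that occurs. Its principal minors of orders 1 and 2 then bound its entries by $2^{H+9}$. Hence $\Gamma(n)\le n2^{H+9}$. □

## 5. Condition analysis

Small growth alone does not control $L^{-1}$. The positive definite example in Remark 3 has no growth at all. We therefore first split $B$ into blocks with polynomial condition numbers, using multipliers of polynomial size.

We need one published result. For an orthogonal matrix $Q$ of order $n$, let $Q[A,j]$ be its submatrix on the rows $A$ and the first $j$ columns. The numbers $\det Q[A,j]^2$, $|A|=j$, form a probability distribution $\mu_j$. Lyons [8] proved that determinantal measures of nested subspaces are stochastically ordered, so $\mu_{j+1}$ dominates $\mu_j$. By Strassen's theorem [13] there is a random chain $I_0\subset I_1\subset\dots\subset I_n$ in which $I_j$ has law $\mu_j$. The use of such a chain to choose pivots follows [12].

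**Lemma 5.1** *Let $\beta=n^{3/2}$, and let $\Pi_j$ be the orthogonal projector onto the first $j$ columns of $Q$. There is a chain $I_0\subset\dots\subset I_n$, with $|I_j|=j$, such that for all $j$, $x$ and $y$,*
$$\|x\|\le\beta\|\Pi_jx\|+2\beta\|x_{I_j^c}\|,\qquad \|y\|\le\beta\|y_{I_j}\|+2\beta\|y-\Pi_jy\|. \tag{5.1}$$

**Proof** By the Cauchy–Binet formula,
$$\mathbb E\,\|Q[I_j,j]^{-1}\|_F^2\le\sum_{|A|=j}\|\operatorname{adj}Q[A,j]\|_F^2=j(n-j+1).$$
The sum over $j$ is at most $n^3$. So some chain has $\|Q[I_j,j]^{-1}\|\le\beta$ for all $j$. For this chain,
$$\|x_{I_j}\|\le\beta(\|\Pi_jx\|+\|x_{I_j^c}\|),\qquad \|\Pi_jy\|\le\beta(\|y_{I_j}\|+\|y-\Pi_jy\|).$$
These imply (5.1). □

**Lemma 5.2** *Let $B$ be nonsingular and symmetric. Put $\rho=4\beta$, $K_0=168n^4$, and $\lambda_t=\rho^{-2t}$ for $t\in\mathbb Z$. There are nested sets $S_t$, empty for small $t$ and full for large $t$, such that $B_{S_t}$ is nonsingular and*
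$$\|B_{S_t}^{-1}\|\le K_0/\lambda_t,\qquad \|B_{S_t^c,S_t}B_{S_t}^{-1}\|\le K_0,\qquad \|B/S_t\|\le K_0\lambda_t. \tag{5.2}$$

**Proof** Apply Lemma 5.1 to the eigenvectors of $B$, ordered by decreasing modulus of the eigenvalues. Put $A_t=I_j$, where $j$ is the number of eigenvalues of modulus at least $\lambda_t/\rho$.

Fix $t$, and put $G=B/\lambda_t$ and $y=Gx$. Use the first inequality of (5.1) for $A_{t-1}$ and the second for $A_t$. They give
$$\|x\|\le\tfrac14\|y\|+2\beta\|x_{A_{t-1}^c}\|,\qquad \|y\|\le\tfrac12\|x\|+\beta\|y_{A_t}\|.$$
Hence
$$\|x\|+\|y\|\le4\beta\,(\|x_{A_{t-1}^c}\|+\|y_{A_t}\|). \tag{5.3}$$

Let $F=A_t\setminus A_{t-1}$, and add $i$ to the diagonal entries of $G_{A_t}$ indexed by $F$. The resulting matrix is nonsingular. Indeed, a null vector $x$ has $x_F=0$, as the imaginary part of the quadratic form shows. Then $y_{A_t}=0$, and (5.3) applied to the real and imaginary parts gives $x=0$. By Lemma 2.1, some $S$ with $A_{t-1}\subseteq S\subseteq A_t$ has $\det G_S\ne0$.

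Let $S=S_t$ maximize $|\det G_S|$ over these sets. The sets $S_t$ are then nested. As in [9], consider the principal pivot transform
$$\Psi=\begin{pmatrix}G_S^{-1}&-G_S^{-1}G_{S,S^c}\\ G_{S^c,S}G_S^{-1}&G/S\end{pmatrix}.$$
It maps $z=(y_S,x_{S^c})$ to $(x_S,y_{S^c})$. Its transpose is obtained by changing the signs of the rows and columns in $S$. By Tucker's identity (see [14]), $\det\Psi_Y=\det G_{S\triangle Y}/\det G_S$.

Maximality, used for $Y\subseteq F$ with $|Y|\le2$, bounds the entries of $\Psi_F$ by $\sqrt2$. From (5.3),
$$\|\Psi z\|\le8\beta\,(\|z\|+\|(\Psi z)_F\|). \tag{5.4}$$
Taking $z$ supported on $F$, we see that the columns of $\Psi$ indexed by $F$ form a matrix of norm at most $8\beta(1+\sqrt2\,n)\le20\beta n$. The same holds for the rows indexed by $F$. A second use of (5.4) gives $\|\Psi\|\le168\beta^2n=K_0$. The blocks of $\Psi$ now give (5.2). □

Let $K(n)$ be the least number such that every real symmetric matrix of order at most $n$ has a factorization (1.2) with $\|L\|,\|L^{-1}\|\le K(n)$.

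**Theorem 5.3** *For an absolute constant $C$,*
$$\Gamma(n)^{1/4}\le K(n)\le Cn^{17}\,\Gamma(n).$$

**Proof** Split a block factorization $B=LDL^T$ of a nonsingular matrix after a set $S$ of leading blocks. Then
$$B/S=L_{22}D_2L_{22}^T,\qquad W_S:=B_{S^c,S}B_S^{-1}=L_{21}L_{11}^{-1}=-L_{22}(L^{-1})_{21}. \tag{5.5}$$
Since $\|D\|\le\|L^{-1}\|^2\|B\|$, the first identity gives the left inequality.

By the second identity, the last block column of $W_S$ is part of $L$, and its first block row is part of $-L^{-1}$. As $S$ varies, this covers all entries below the diagonal blocks. For blocks of any sizes, therefore,
$$\|L\|,\ \|L^{-1}\|\le n\max\{1,\ \max_S\|W_S\|\}. \tag{5.6}$$

For the right inequality, first let $B$ be nonsingular. We factor it in three stages.

*Stage 1.* Eliminate along the sets of Lemma 5.2, omitting repetitions. By (5.6), the factor $L_0$ has $\|L_0^{\pm1}\|\le nK_0$. The diagonal block $B_t=B_{S_t}/S_{t-1}$ is a submatrix of $B/S_{t-1}$, and its inverse is a submatrix of $B_{S_t}^{-1}$. So
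$$\|B_t\|\le K_0\rho^2\lambda_t,\qquad \|B_t^{-1}\|\le K_0/\lambda_t. \tag{5.7}$$

*Stage 2.* Eliminate each block $G=B_t$ along a chain from the definition of $\Gamma(n)$. The block inversion formula gives
$$G_{S^c,S}G_S^{-1}=-(G/S)(G^{-1})_{S^c,S}.$$
By (5.7), this matrix has norm at most $K_0^2\rho^2\Gamma(n)$. The direct sum $L_1$ of these factors has $\|L_1^{\pm1}\|\le nK_0^2\rho^2\Gamma(n)$.

*Stage 3.* Factor each remaining block, of order at most 8, by the Bunch–Parlett rule. Its multipliers are below 3, so the direct sum $L_2$ of these factors has $\|L_2^{\pm1}\|=O(1)$.

Permutations within a block preserve the form and the norms of the earlier factors. Thus $L=L_0L_1L_2$ gives (1.2), with
$$\|L^{\pm1}\|=O(n^2K_0^3\rho^2\Gamma(n))=O(n^{17}\Gamma(n)).$$

If $B$ is singular, apply this to $B+\eta I$ and let $\eta\to0$. Along a subsequence the permutation and block pattern are constant, and $L$ and $L^{-1}$ converge. Then $D$ converges too, and the limit is the required factorization. □

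Theorems 4.5 and 5.3 together prove Theorem 1.1.

## 6. The preconditioned optimal path

Write $\operatorname{Pred}(\delta)=-g^T\delta-\frac12\delta^TB\delta$. The point of the preconditioned optimal path at scaled radius $\hat\Delta$ maximizes $\operatorname{Pred}(\delta)$ subject to $\|L^TP\delta\|\le\hat\Delta$. Let $\varphi_j$ denote the ordered eigenvalues and $s_1\ge s_2\ge\cdots$ the singular values.

**Theorem 6.1** *There are numbers $c_n=n^{O(\log^*n)}$ such that every real symmetric $B$ of order $n\ge2$ has a single factorization (1.2) with the following properties.*

*(i) For every $j$, $\varphi_j(B)=\theta_j\varphi_j(D)$ with $1/c_n\le\theta_j\le c_n$.*

*(ii) For every $g$ and $\Delta>0$, the path point $\delta$ at scaled radius $\Delta/\|L^{-1}\|$ satisfies*
$$\|\delta\|\le\Delta,\qquad \operatorname{Pred}(\delta)\ge c_n^{-1}\max_{\|\delta'\|\le\Delta}\operatorname{Pred}(\delta').$$

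*(iii) If $B$ is nonsingular, and $S$ is a union of leading pivot blocks with $0<|S|=j<n$, then*
$$\|B_S^{-1}\|\le c_n/s_j(B),\qquad \|B/S\|\le c_ns_{j+1}(B),\qquad \|B_{S^c,S}B_S^{-1}\|\le c_n.$$

**Proof** Use the factorization constructed in Theorem 5.3. Part (i) is Ostrowski's theorem [10], which gives $\|L^{-1}\|^{-2}\le\theta_j\le\|L\|^2$.

For (ii), the bound $\|\delta\|\le\Delta$ is immediate. Let $\delta^*$ solve (1.1). Comparison with $-\delta^*$ gives $g^T\delta^*\le0$. Put $\alpha=(\|L\|\,\|L^{-1}\|)^{-1}\le1$. Then $\alpha\delta^*$ lies in the scaled region, and $\operatorname{Pred}(\alpha\delta^*)\ge\alpha^2\operatorname{Pred}(\delta^*)$.

For (iii), use (5.7) and the bounds on $L_1$ and $L_2$. The blocks of $D$ that come from $B_t$ have singular values in $[\lambda_t/c,\,c\lambda_t]$, where $c=n^{O(\log^*n)}$. Since $\lambda_t$ decreases, the splitting $D=D_1\oplus D_2$ at $S$ satisfies
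$$\|D_1^{-1}\|\le c^2/s_j(D),\qquad \|D_2\|\le c^2s_{j+1}(D).$$
The singular values of $B$ and $D$ agree within the factor $\max\{\|L\|,\|L^{-1}\|\}^2$. The assertions follow from $B_S=L_{11}D_1L_{11}^T$ and (5.5). □

**Remark 2** No bound independent of $n$ is possible. Let $B=nI-\mathbf 1\mathbf 1^T$, where $\mathbf 1$ is the vector of ones. In any factorization (1.2), the vector $z=L^T\mathbf 1$ spans the null space of $D$ and equals 1 on the last block. Hence it vanishes on the other blocks. Since $\mathbf 1=L^{-T}z$, we get $\|L^{-1}\|\ge\sqrt{n/2}$.

**Remark 3** The pivot order in Theorem 1.1 must in general differ from the Bunch–Parlett order. Let $L$ have all entries below the diagonal equal to $-\frac12$, and let $B=L\operatorname{diag}(1,\eta,\dots,\eta^{n-1})L^T$. For small $\eta>0$, the leading entry of each Schur complement is its unique largest entry. The rule therefore returns this $L$, for which $(L^{-1})_{n1}=\frac12(\frac32)^{n-2}$.

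**Remark 4** Our algorithms maximize principal minors exactly, and maximum volume problems of this kind are NP-hard [4]. The absolute constants are also very large. We have not shown that the bound of Theorem 1.1 can be attained in polynomial time, or that $\Gamma(n)$ is polynomial. By Theorem 5.3, any polynomial bound on $\Gamma(n)$ would make all bounds of Theorems 1.1 and 6.1 polynomial.

## References

[1] J. P. Bulteau and J.-Ph. Vial, Curvilinear path and trust region in unconstrained optimization: a convergence analysis, *Math. Programming Study* 30 (1987), 82–101.

[2] J. R. Bunch, Analysis of the diagonal pivoting method, *SIAM J. Numer. Anal.* 8 (1971), 656–680.

[3] J. R. Bunch and B. N. Parlett, Direct methods for solving symmetric indefinite systems of linear equations, *SIAM J. Numer. Anal.* 8 (1971), 639–655. See also [11, Chapter 11].

[4] A. Çivril and M. Magdon-Ismail, On selecting a maximum volume sub-matrix of a matrix and related problems, *Theoret. Comput. Sci.* 410 (2009), 4801–4811.

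[5] A. W. M. Dress and W. Wenzel, A greedy-algorithm characterization of valuated Δ-matroids, *Appl. Math. Lett.* 4 (1991), 55–58.

[6] M. Gu and S. C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, *SIAM J. Sci. Comput.* 17 (1996), 848–869.

[7] W. Kahan, Numerical linear algebra, *Canad. Math. Bull.* 9 (1966), 757–801.

[8] R. Lyons, Determinantal probability measures, *Publ. Math. IHÉS* 98 (2003), 167–212.

[9] V. Mehrmann and F. Poloni, Doubling algorithms with permuted Lagrangian graph bases, *SIAM J. Matrix Anal. Appl.* 33 (2012), 780–805.

[10] A. M. Ostrowski, A quantitative formulation of Sylvester's law of inertia, *Proc. Nat. Acad. Sci. USA* 45 (1959), 740–744.

[11] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.

[12] R. Shah and J. Urschel, Entry growth in Gaussian elimination, arXiv:2608.19189, 2026.

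[13] V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statist.* 36 (1965), 423–439.

[14] M. J. Tsatsomeros, Principal pivot transforms: properties and applications, *Linear Algebra Appl.* 307 (2000), 151–165.

[15] The source paper, on nonmonotonic trust region methods along three preconditional curvilinear paths; see its equations (2.2)–(2.5).
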